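# Convergence to the extreme $\mathcal B$-eigenvalues of symmetric tensors by a trust region method with randomized restarts

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-adaptive trust region method of Cao, Huang and Yang is designed for extreme $\mathcal B$-eigenvalues, but its convergence theorem gives only necessary optimality conditions at cluster points. We add a randomized restart and an ascent test. Let $\mathcal A$ and $\mathcal B$ be real symmetric $n$-dimensional tensors, with $\mathcal B$ positive definite, and let $D\ge3$ be the larger of their orders. Without any genericity assumption, the iterates converge almost surely and R-linearly to an eigenvector of the largest real $\mathcal B$-eigenvalue. With probability $1-\varepsilon$, this eigenvalue is found to accuracy $\varepsilon$ at a cost of $(D-1)^n$ times a polynomial in the tensor size, $\log(1/\varepsilon)$ and $\log\kappa$. Here $\kappa$ bounds the norms of the tensors and the reciprocal of the minimum of $\mathcal B$ on the unit sphere. The earlier explicit worst-case bounds of this type known to us are at least quadratic in $(D-1)^n$. Under the randomized strong exponential time hypothesis, there is no $\alpha>0$ for which the exponent $n$ can be replaced by $(1-\alpha)n$ for all orders.

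**Keywords** Symmetric tensors · Extreme eigenvalues · Trust region method · Global optimization · Bit complexity

**Mathematics Subject Classification (2020)** 15A18 · 15A69 · 65H14 · 90C26

## 1 Introduction

Tensor eigenvalues go back to Qi [22] and Lim [20]. For a real symmetric tensor $\mathcal A$ of order $m\ge2$ and dimension $n\ge2$, write

$$\mathcal Ax^m=\sum_{i_1,\dots,i_m}a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad \mathcal Ax^{m-1}=\tfrac1m\nabla(\mathcal Ax^m).$$

Let $\mathcal B$ be symmetric and positive definite of even order $l$. Following Cui et al. [13], a real $\mathcal B$-eigenpair is a real solution $(\lambda,x)$ of

$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{l-1},\qquad \mathcal Bx^l=1. \tag{1}$$

Z-eigenvalues correspond to $\mathcal B=I$, and H-eigenvalues of even order to $\mathcal Bx^m=\sum_i x_i^m$. The largest real $\mathcal B$-eigenvalue $\lambda_{\max}$ is the maximum of $\mathcal Ax^m$ on $\mathcal M=\{x:\mathcal Bx^l=1\}$. We denote the set of maximizers by $\mathcal M^*$. The smallest eigenvalue is obtained from $-\mathcal A$.

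Building on Hao et al. [17], Cao, Huang and Yang [7] proposed a self-adaptive trust region method (SATR) for (1). Their main result, Theorem 3.2 of [7], states that the gradients tend to zero and that all cluster points satisfy the second-order necessary conditions. Chen et al. [11] obtained local quadratic convergence for a related method. Chang et al. [8] proved convergence of the iterates of a quasi-Newton method. Rebjock and Boumal [23] proved superlinear convergence of trust region methods under the Polyak–Łojasiewicz condition.

These convergence statements do not make the limit extreme. For $\mathcal Ax^4=x_1^4+2x_2^4$ and $\mathcal B=I$, the point $(1,0)$ satisfies even the second-order sufficient condition. Its eigenvalue is $1$, whereas $\lambda_{\max}=2$.

Extreme eigenvalues can be computed by semidefinite relaxations [13] or by homotopy methods [10]. Worst-case bounds polynomial in $\log(1/\varepsilon)$ come from real algebraic geometry and have the form $D^{O(n)}$, where $D=\max\{m,l\}$ [2, 25]. The sharpest explicit bit bounds that we know are due to Safey El Din and Schost [26] and van der Hoeven and Lecerf [29]. Under regularity assumptions, they are essentially quadratic in the Bézout number, which for (1) is $(D-1)^n$ up to polynomial factors.

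For random complex inputs, path following was analyzed by Bürgisser and Cucker [6] and, for one tensor eigenpair, by Breiding [5]. The smoothed bound of [6] grows like the reciprocal of the perturbation size. Perturbing a given input by $\varepsilon$ therefore does not lead, through that bound, to a cost polynomial in $\log(1/\varepsilon)$.

We show that a restarted SATR converges almost surely to a single point of $\mathcal M^*$, at a cost linear in the Bézout number up to polynomial factors (Theorem 3.2). For Z-eigenvalues of orders three and four, the exponential factors are $2^n$ and $3^n$, in place of $4^n$ and $9^n$. The guarantee comes from the restart, which applies a trust region strategy to the parameter of a homotopy. The main estimate, Lemma 3.2, bounds the rejected steps on all paths together.

Several ingredients have precedents. Series predictors and Taylor models for path tracking appear in [16, 27]. In one variable, Kim et al. [19] charge the cost of path lifting to nearby critical values. Controlling an algebraic function by removing the preimages of $0$ and $1$ is an idea used by Binyamini and Novikov [3]. Volume estimates near the discriminant go back to Renegar [24].

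Section 2 describes the algorithm, and Section 3 proves its convergence and complexity. Section 4 gives the conditional lower bound. Section 5 concludes.

## 2 Restarted self-adaptive trust region algorithm for $\mathcal B$-eigenvalues

Throughout, $D=\max\{m,l\}\ge3$, and $S=\binom{n+D-1}{D}$ is the number of distinct entries of a symmetric tensor of order $D$. We assume that an integer $\kappa\ge2$ is known with

$$\|\mathcal A\|_F\le\kappa,\qquad \|\mathcal B\|_F\le\kappa,\qquad \mathcal Bx^l\ge\|x\|^l/\kappa . \tag{2}$$

Every pair with $\mathcal B$ positive definite has such a $\kappa$, and $1/\kappa\le\|x\|\le\kappa$ on $\mathcal M$. Binary digits of real entries and of random numbers are read on demand. The symbol $\operatorname{poly}$ denotes a fixed polynomial, independent of the data, which may change from line to line.

We first recall the local iteration of [7]. Put $f(x)=\frac1m\mathcal Ax^m$ and $p(y)=y/(\mathcal By^l)^{1/l}$. For $x\in\mathcal M$ and $\lambda=\mathcal Ax^m$, let

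$$g(x)=\mathcal Ax^{m-1}-\lambda\mathcal Bx^{l-1},\qquad G(x)=(m-1)\mathcal Ax^{m-2}-(l-1)\lambda\mathcal Bx^{l-2}.$$

A subscript $k$ denotes evaluation at $x_k$. The trial step $d_k$ is an approximate solution of

$$\max\ m_k(d)=f_k+g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}G_kd\quad\text{s.t.}\quad(\mathcal Bx_k^{l-1})^{\mathrm T}d=0,\quad\|d\|\le\Delta_k. \tag{3}$$

Its quality is measured by

$$r_k=\frac{f(p(x_k+d_k))-f_k}{m_k(d_k)-m_k(0)},$$

where we set $r_k=0$ if the denominator is not positive.

The restart solves a slightly tilted problem. For $0<\varepsilon\le1/2$ and $a$ uniformly distributed in $[-1,1]^n$, consider

$$\max_{x\in\mathcal M}\ f(x)+\varrho\,a^{\mathrm T}x,\qquad \varrho=\frac{\varepsilon}{3mn\kappa}. \tag{4}$$

Suppose first that $m\ne l$. We attach the Lagrange multiplier to the term of lower degree:

$$\begin{aligned}
F(x,w)&=\big(w\mathcal Bx^{l-1}-\mathcal Ax^{m-1}-\varrho a,\ \ \mathcal Bx^l-1\big)&&\text{if }m>l,\\
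F(x,\mu)&=\big(\mathcal Bx^{l-1}-\mu(\mathcal Ax^{m-1}+\varrho a),\ \ \mathcal Bx^l-1\big)&&\text{if }m<l.
\end{aligned} \tag{5}$$

There are $\nu=n+1$ equations in $\nu$ unknowns. Their degrees are at most $D_1=\dots=D_n=D-1$ and $D_\nu=D$.

Let $\mathcal P$ be the space of all complex systems with these degree bounds, equipped with the Euclidean norm of the coefficients. Its dimension $N$ satisfies $\max\{\nu,D+1\}\le N\le\operatorname{poly}(S)$. Its Bézout number is

$$\delta=D_1\cdots D_\nu=D(D-1)^n.$$

The system $U(z)=(z_i^{D_i}-1)_{i\le\nu}$ has $\delta$ explicit roots.

For $F_0,F_1\in\mathcal P$, put $F_t=(1-t)F_0+tF_1$. The next procedure carries an approximate root $y$ of $F_\tau$ to one of $F_{\tau+\Delta}$. Its parameters $K,\omega,\Lambda$ are fixed in Lemma 3.3.

**Algorithm 2.1** (TRACK$(\tau,\Delta,y)$)

Step 1: Compute the polynomial curve $P(s)$ of degree at most $K$ with $P(0)=y$ for which $E(s)=F_{\tau+\Delta s}(P(s))-F_\tau(y)$ is divisible by $s^{K+1}$.

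Step 2: If every coefficient of $E$ has norm at most $\omega/(DK+2)$, accept the step and return $P(1)$, rounded to accuracy $\omega/\Lambda$.

Step 3: Otherwise reject the step. Compute $y'=\mathrm{TRACK}(\tau,\Delta/2,y)$ and return $\mathrm{TRACK}(\tau+\Delta/2,\Delta/2,y')$.

The number $t_0$ and the rounding accuracies in the next procedure are fixed in Lemma 3.4.

**Algorithm 2.2** (global step with inputs $\varepsilon$ and $a$, for $m\neq l$)

Step 1: Round (5) to a system $\hat F$. Draw $V\in\mathcal P$ with independent real and imaginary parts of its coefficients uniform in $[-1,1]$, and truncate them. Put $\tilde F=(1-t_0)\hat F+t_0V$.

Step 2: Starting from each root of $U$ in turn, apply TRACK$(0,1,\cdot)$ along the segment from $U$ to $V$, and then along the segment from $V$ to $\tilde F$. Let $y$ be the real part of the first $n$ coordinates of the end point. Discard $y$ unless $1/(2\kappa)\le\|y\|\le2\kappa$.

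Step 3: Evaluate the objective of (4) at $p(y)$ to accuracy $\varrho^2/4$, keeping only the best $y$ so far. At the end return $p(y)$, represented by the rational vector $y$.

A run is aborted if it meets a singular Jacobian or exceeds the time or memory bound proved below. If it is aborted or no candidate remains, an arbitrary feasible point is returned.

When $m=l$, the global step applies Algorithm 2.2 to the pair $(\mathcal A-\lambda_{\max}\mathcal B,I)$ with inputs $\varepsilon/(2\kappa)$ and $a$, and maps the output to $\mathcal M$ by $p$. The required digits of $\lambda_{\max}$ are first found by bisection, as described in the proof of Theorem 3.1. This is Dinkelbach's parametrization, which is also used in [9].

**Algorithm 2.3** (restarted SATR)

Step 1: Choose $\Delta_1>0$, $\eta_2\in(0,1)$ and $\eta_3>0$. Draw $a$ once, uniformly in $[-1,1]^n$. Set $k=1$.

Step 2: If $k\in\{1,2,4,8,\dots\}$, overwrite $x_k$ with the output of the global step for the inputs $4^{-k}$ and $a$.

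Step 3: Compute a trial step $d_k$ for (3), for example by the CG-Steihaug method.

Step 4: If $r_k\ge\eta_2$ and $f(p(x_k+d_k))-f_k\ge\eta_3\|d_k\|^3$, set $x_{k+1}=p(x_k+d_k)$. Otherwise set $x_{k+1}=x_k$ and $r_k=0$.

Step 5: Obtain $\Delta_{k+1}>0$ from $\Delta_k$ and $r_k$ by a self-adaptive rule such as that of [7]. Increase $k$ by one and go to Step 2.

The cubic test in Step 4 is of the kind used by Curtis et al. [14]. The analysis does not depend on the solver in Step 3 or on the rule in Step 5.

## 3 Convergence of Algorithm 2.3

We use three classical facts.

**(B)** *Bézout bounds* [15, 21]. The zero set in $\mathbb P^\nu$ of a homogenized system from $\mathcal P$ has at most $\delta$ irreducible components. It consists of exactly $\delta$ points if all zeros are nonsingular. If $\varphi(z,t)$ has degree at most $\alpha$ in $z$ and at most $\beta$ in $t$, then the system $F_t(z)=0$, $\varphi(z,t)=0$ has at most $\delta(\beta+\alpha\sum_i1/D_i)$ isolated solutions, counted with multiplicity.

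**(S)** *Schottky's theorem* [1]. If $\varphi$ is holomorphic in the unit disc and omits $0$ and $1$, then $|\varphi(s)|\le e^{21}\max\{1,|\varphi(0)|\}^3$ for $|s|\le1/2$.

**(V)** *Volume bounds* [12]. Let $\Sigma\subset\mathbb C^N$ be an algebraic hypersurface. The $(2N-2)$-volume of its part in a ball of radius $r$, divided by the volume of a ball of radius $r$ in $\mathbb C^{N-1}$, is at most $\deg\Sigma$. This ratio is at least $1$ if the center lies on $\Sigma$.

Call a root $z$ of $F\in\mathcal P$ *$M$-regular* if $\|F\|$, $\|z\|$ and $\|F'(z)^{-1}\|$ are all at most $M$. Here $F'$ is the Jacobian with respect to $z$.

**Lemma 3.1** *Let $M\ge N$ and $\Lambda=M^{2D+6}$. Suppose that $z$ is an $M$-regular root of $F$, and that $H\in\mathcal P$ satisfies $\|H-F\|\le\Lambda^{-2}$. Then $H$ has exactly one root $\hat z$ with $\|\hat z-z\|\le1/\Lambda$. This root is $2M$-regular, and*

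$$\|\hat z-z\|\le\Lambda\|H-F\|.$$

*If $F,z,H$ depend holomorphically on a parameter, so does $\hat z$. Moreover, $F$ is $\Lambda$-Lipschitz on the ball $\|y\|\le2M$.*

*Proof* Let $Q\in\mathcal P$ and $\|y\|\le2M$. Estimating each monomial shows that $Q(y)$, $Q'(y)$ and $Q''(y)$ have norms at most $\beta\|Q\|$, where $\beta=\sqrt N D^2(2M)^D$. Since $4M\beta\le\Lambda$, the last assertion follows.

On the ball $\|y-z\|\le1/\Lambda$, the derivative of $y\mapsto y-F'(z)^{-1}H(y)$ has norm at most $M\beta\|H-F\|+M^2\beta/\Lambda$. We have $\beta\le M^{2D+3}$ and $M\ge4$, so this is at most $1/2$. The map moves $z$ by at most $\Lambda\|H-F\|/4\le1/(4\Lambda)$. It is therefore a contraction of the ball into itself.

This gives existence, uniqueness and the distance bound. The derivative estimate also gives $\|H'(\hat z)^{-1}\|\le2M$. Finally, $\hat z$ is the uniform limit of the iterates of $z$, which are holomorphic in the parameter. □

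In the next two lemmas, $b\ge N$ is an integer and we assume that

$$F_t\text{ has }\delta\text{ distinct roots, all }2^b\text{-regular, for every }t\in[0,1]. \tag{6}$$

By (B) and the implicit function theorem, these roots form $\delta$ disjoint continuous paths.

Let $\Delta=2^{-j}$ with $j\geq0$. A *pair of level $j$* consists of a point $\tau\in\{0,\Delta,\dots,1-\Delta\}$ and a root $z$ of $F_\tau$. The pair is *$M$-good* if there is a holomorphic map $\zeta$ on $|t-\tau|<2\Delta$ such that $\zeta(\tau)=z$ and each $\zeta(t)$ is an $M$-regular root of $F_t$.

**Lemma 3.2** *Under (6), there is a power of two $M=2^{\operatorname{poly}(b)}\ge2^{b+1}$ such that, at each level, at most $64\nu^3D\delta$ pairs are not $M$-good. At level $j_0=(4D+13)b+2$ all pairs are $M$-good.*

*Proof* At level $j_0$ we have $\|F_t-F_\tau\|\le2^{b+2-j_0}=2^{-2b(2D+6)}$ for $|t-\tau|<2\Delta$. Thus the last assertion follows from Lemma 3.1.

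Now fix any level. Let $X\subset\mathbb P^\nu\times\mathbb C$ be the zero set of the homogenized equations $F_t=0$. We first treat the case in which their Jacobian with respect to $(z,t)$ has rank $\nu$ on $X$, in each of the $\nu+1$ standard charts. In this case we use only two consequences of (6): the norms of $F_0,F_1$ are at most $2^{b+1}$, and at each grid point $\tau$ there are $\delta$ roots, all $2^{b+1}$-regular.

*Marked points.* The set $X$ is a smooth complex curve. Delete the components on which $t$ is constant. The projection $\pi(z,t)=t$ is proper, so it maps each remaining component onto $\mathbb C$ as a branched covering. By (B), the fiber over $0$ has no point at infinity. Hence no component lies at infinity.

Let $e_q$ be the local degree of $\pi$ at $q$, and put $J=\det F_t'(z)$ in the affine chart. Mark the following points of $X$:

- the points with $e_q>1$;
- the points at infinity;
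- the isolated zeros of $z_i$, of $z_i-1$ ($1\le i\le\nu$), and of $J-1$.

In any chart, the tangent line of $X$ is spanned by the nonzero vector of signed maximal minors of the Jacobian in $(z,t)$. Up to sign, the $t$-component of this vector is the Jacobian determinant in $z$ for that chart. So this determinant vanishes at $q$ to order exactly $e_q-1$.

Each function involved has degree at most $\nu(D-1)$ in $z$ and at most $\nu$ in $t$. By (B), it has at most $\nu^2D\delta$ isolated zeros on $X$ in one chart, counted with multiplicity. Therefore $\sum_q(e_q-1)\le(\nu+1)\nu^2D\delta$. The points at infinity lie in $\nu$ charts, and the third group involves $2\nu+1$ functions. Since $e_q\le2(e_q-1)$ when $e_q>1$, we obtain

$$\sum_{q\text{ marked}}e_q\le\big(2(\nu+1)+\nu+2\nu+1\big)\nu^2D\delta\le8\nu^3D\delta. \tag{7}$$

*Components over a disc.* For a grid point $\tau$, let $Y$ be a connected component of $\pi^{-1}\{|t-\tau|<4\Delta\}$, and let $k_Y$ be the degree of $\pi$ on $Y$. The surface $Y$ is connected and noncompact, so its Euler characteristic is at most $1$. The Riemann–Hurwitz formula gives

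$$k_Y\le1+\sum_{q\in Y}(e_q-1).$$

If $Y$ contains a marked point, it follows that $k_Y$ is at most the sum of $e_q$ over the marked points of $Y$. Each complex number lies in at most eight of these discs. By (7), at most $64\nu^3D\delta$ pairs belong to components containing a marked point.

If $Y$ contains no marked point, it is the graph of a holomorphic map $\zeta$ into $\mathbb C^\nu$, and $J\ne0$ on $Y$. Each of the functions $\zeta_i$ and $1/J$ is constant or omits $0$ and $1$. By (S), on $|t-\tau|<2\Delta$,

$$|\zeta_i|\le e^{21}2^{3(b+1)},\qquad |J|^{-1}\le e^{21}2^{3\nu(b+1)}.$$

On this disc $|t|\le3$ and $\|F_t'(\zeta)^{-1}\|\le\|F_t'(\zeta)\|^{\nu-1}/|J|$. Hence the pair is $M$-good for a suitable $M=2^{\operatorname{poly}(b)}$.

*The general case.* In each chart, the map $(z,t,F_0,F_1)\mapsto F_t(z)$ is a submersion, as one sees by changing the constant terms of $F_0$ and $F_1$ in that chart by equal amounts. By Sard's theorem, $(F_0,F_1)$ is a limit of pairs of systems satisfying the rank condition.

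Along such a sequence, the roots at the finitely many grid points converge to those of $F_\tau$ and are eventually $2^{b+1}$-regular. Pass to a subsequence on which the set of exceptional pairs is constant. For every other pair, Montel's theorem gives a locally uniform limit of a subsequence of the maps $\zeta$. The equation $F_t(\zeta)=0$ and the bounds defining $M$-regularity pass to the limit. □

**Lemma 3.3** *Assume (6), and let the coefficients of $F_0,F_1$ be complex dyadic numbers of at most $b$ bits. With $M$ and $j_0$ from Lemma 3.2, put*

$$\Lambda=M^{2D+6},\qquad\omega=2^{-j_0-1}\Lambda^{-4},$$

*and let $K$ be the least positive integer with $(DK+2)\Lambda^22^{-K}\le\omega$. For each root path $z(t)$, let $y_0$ be a dyadic point of $\operatorname{poly}(b)$ bits with $\|y_0-z(0)\|\le1/\Lambda$ and $\|F_0(y_0)\|\le2\Lambda^{-4}$. Then $y_1=\mathrm{TRACK}(0,1,y_0)$ satisfies*

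$$\|y_1-z(1)\|\le\Lambda^{-2},\qquad\|F_1(y_1)\|\le\|F_0(y_0)\|+\Lambda^{-4}.$$

*All $\delta$ paths together require $\delta\operatorname{poly}(b)$ bit operations. Each path requires $\operatorname{poly}(b)$ memory.*

*Proof* We prove by induction that every call TRACK$(\tau,\Delta,y)$ has $\Delta\ge2^{-j_0}$ and

$$\|y-z(\tau)\|\le1/\Lambda,\qquad\|F_\tau(y)\|\le\|F_0(y_0)\|+\tau\Lambda^{-4}. \tag{8}$$

Put $e=F_\tau(y)$. Lemma 3.1, applied to $F_\tau-e$, shows that $F_\tau'(y)$ is invertible. Hence $P$ is well defined.

*Accepted steps preserve (8).* The degree of $E$ is at most $DK+1$, so acceptance gives $\|E(s)\|\le\omega$ on $[0,1]$. With $t=\tau+\Delta s$, it follows that $\|F_t(P(s))\|\le\Lambda^{-3}$. The point $P(s)$ is a root of $F_t-F_t(P(s))$. By Lemma 3.1,

$$\|P(s)-z(t)\|\le\Lambda^{-1}\quad\Longrightarrow\quad\|P(s)-z(t)\|\le\Lambda^{-2}.$$

The first inequality holds at $s=0$. By continuity, the second holds on all of $[0,1]$.

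Rounding adds at most $\omega$ to the residual. Since $2\omega\le\Delta\Lambda^{-4}$, (8) holds at $\tau+\Delta$. Another application of Lemma 3.1 places the rounded point within $\Lambda^{-2}$ of the path.

*Good pairs are accepted.* Suppose that $(\tau,z(\tau))$ is $M$-good at the current level. By Lemma 3.1, the system $F_{\tau+\Delta s}-e$ has a holomorphic root $\xi(s)$ on $|s|<2$, with $\xi(0)=y$ and $\|\xi\|\le M+1$. Its Taylor polynomial of degree $K$ is $P$.

Cauchy's estimate gives $\|P-\xi\|\le(M+1)2^{-K}$ on $|s|\le1$. Thus $\|E(s)\|\le\Lambda^22^{-K}$ there. The same bound holds for each coefficient of $E$, so the step is accepted.

In particular, no step is rejected at level $j_0$, which completes the induction. By Lemma 3.2, there are at most $64j_0\nu^3D\delta$ rejections on all paths together. The total number of calls is therefore at most

$$\delta\,(1+128j_0\nu^3D).$$

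*Cost of one call.* We have $K=\operatorname{poly}(b)$, and $y,\tau,\Delta$ have $\operatorname{poly}(b)$ bits. After clearing denominators, the equation $F_{\tau+\Delta s}(y+v)-e=0$ reads $Tv+Q(v,s)=0$. Its coefficients are Gaussian integers of $\operatorname{poly}(b)$ bits. Each monomial of $Q$ contains $s$ or has degree at least two in $v$.

Put $\gamma=\det T\ne0$, $v=\gamma u$ and $s=\gamma^2\sigma$. The equation becomes

$$u=\tilde Q(u,\sigma):=-\operatorname{adj}(T)\,\gamma^{-2}Q(\gamma u,\gamma^2\sigma),$$

and $\tilde Q$ again has Gaussian integer coefficients. This determines the Taylor coefficients $u_1,u_2,\dots$ recursively as Gaussian integer vectors.

Let $h=2^{\operatorname{poly}(b)}\ge1$ bound the sum of the moduli of the coefficients of $\tilde Q$. At $\sigma=1/(4h^2)$, the map obtained by replacing these coefficients with their moduli sends $[0,1/(2h)]^\nu$ into itself. Comparison with its iterates, started at $0$, gives $\|u_j\|_\infty\le(4h^2)^j$. Hence $P$ and $E$ can be computed exactly in $\operatorname{poly}(b)$ bit operations. The recursion has depth at most $j_0$, which gives the memory bound. □

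The next lemma makes no assumption on the other roots of $F$. They may be singular or form components of positive dimension.

**Lemma 3.4** *Let $b\ge N$ and $F\in\mathcal P$ with $\|F\|\le2^b$. The parameters in Steps 1 and 2 of Algorithm 2.2 can be chosen so that, with probability at least $1-2^{-b}$, every $2^b$-regular root of $F$ lies within $2^{-b}$ of an end point. The computation takes $\delta\operatorname{poly}(b)$ bit operations and $\operatorname{poly}(b)$ memory. It uses $F$ only to accuracy $2^{-\operatorname{poly}(b)}$.*

*Proof* Let $\Sigma\subset\mathcal P$ consist of the systems with a singular root or a root at infinity. It is the zero set of the resultant of the homogenized equations and their Jacobian determinant in $z_1,\dots,z_\nu$. Indeed, Euler's identity makes this determinant vanish at every root at infinity. Since $U\notin\Sigma$, the degree formula for resultants shows that $\Sigma$ is a hypersurface of degree at most $\nu^2D\delta$. By (B), each system outside $\Sigma$ has $\delta$ distinct roots.

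Put $R=2^{b+1}$ and let $0<\eta\le1$. We first show that

$$\|H\|\le R,\quad\operatorname{dist}(H,\Sigma)\ge\eta\quad\Longrightarrow\quad\text{all roots of }H\text{ are }(2NR/\eta^2)\text{-regular}. \tag{9}$$

Let $z$ be a root with $|z_j|=\|z\|_\infty\ge1$, and let $T_i$ be the part of $H_i$ of degree $D_i$. Then $|T_i(z/z_j)|\le\sqrt N\|H_i\|/|z_j|$. Subtracting $T_i(z/z_j)y_j^{D_i}$ from each $H_i(y)$ creates a root at infinity. Hence every root satisfies $\|z\|\le NR/\eta$.

Next, for any root $z$ and unit vector $v$, subtracting $H'(z)v\,v^*(y-z)$ from $H(y)$ makes $z$ singular. Thus $\eta\le\|H'(z)v\|(1+\|z\|)$. This proves (9).

Put $\Lambda_0=2^{b(2D+6)}$ and $t_0=2^{-b-3}\Lambda_0^{-3}$, and take $\|\hat F-F\|\le t_0$. Then $\|\tilde F-F\|\le\Lambda_0^{-3}$. By Lemma 3.1, each $2^b$-regular root of $F$ is within $2^{-b-1}$ of a root of $\tilde F$. It remains to approximate all roots of $\tilde F$.

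Consider $V$ before truncation, and fix $H\in\{U,\hat F\}$. By (V), a maximal $2\eta$-separated subset of $\Sigma\cap B(0,R+1)$ has at most $\deg\Sigma\,((R+2)/\eta)^{2N-2}$ points. Choose a grid in $[t_0,1]$ with at most $3R/\eta$ points that approximates every $t$ to within $\eta/(2R)$.

If $(1-t)H+tV$ is within $\eta$ of $\Sigma$ for some $t\in[t_0,1]$, then at some grid point it is within $4\eta$ of one of the separated points. For a given grid point and a given separated point, this has probability at most $(4\eta/t_0)^{2N}$. The total probability is therefore at most

$$3R\deg\Sigma\,(R+2)^{2N-2}(4/t_0)^{2N}\,\eta .$$

Choose $\eta=2^{-\operatorname{poly}(b)}\le\Lambda_0^{-3}$ so that this is at most $2^{-b-1}$.

The initial part of the segment from $U$ needs no probability estimate. The roots of $U$ are $2^b$-regular and at least $4/D$ apart. By Lemma 3.1 and (B), $\operatorname{dist}(U,\Sigma)\ge\Lambda_0^{-2}$. Thus $(1-t)U+tV$ has distance at least $\Lambda_0^{-3}$ from $\Sigma$ for $0\le t\le t_0$.

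Truncate $V$ with error at most $\eta/2$. With probability at least $1-2^{-b}$, both segments in Step 2 then stay at distance at least $\eta/2$ from $\Sigma$. By (9), they satisfy the hypotheses of Lemma 3.3 with some $b'=\operatorname{poly}(b)\ge b$ in place of $b$.

Use the corresponding $\Lambda$, and approximate the roots of $U$ to accuracy $\Lambda^{-5}$. The residuals are at most $\Lambda^{-4}$ at the start of the first segment and at most $2\Lambda^{-4}$ at the start of the second. Lemma 3.3 therefore applies twice. It gives all roots of $\tilde F$ to accuracy $\Lambda^{-2}\le2^{-b-1}$. □

**Lemma 3.5** *Let $m\ne l$. There is $b=\operatorname{poly}(S,\log\kappa,\log(1/\varepsilon))$ such that, with probability at least $1-\varepsilon/2$ over $a$, every maximizer of (4) is the $x$-part of a $2^b$-regular root of (5).*

*Proof* Call a number *moderate* if it is at most $2^{\operatorname{poly}(S,\log\kappa,\log(1/\varepsilon))}$. Define a map of $\mathbb R^{n+1}$ by

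$$\Phi(x,w)=(w\mathcal Bx^{l-1}-\mathcal Ax^{m-1},\ \mathcal Bx^l).$$

The constraint in (4) is regular because $x^{\mathrm T}\mathcal Bx^{l-1}=1$. Hence a maximizer $x$ satisfies $\Phi(x,w)=(\varrho a,1)$ with $w=\mathcal Ax^m+\varrho a^{\mathrm T}x$.

For $1\le s\le2$, the point $(x_s,w_s)=(sx,s^{m-l}w)$ lies in a fixed cube $\Omega$ of moderate size. By homogeneity,

$$\Phi(x_s,w_s)=(s^{m-1}\varrho a,\ s^l),\qquad\det\Phi'(x_s,w_s)=s^{n(m-2)+2l-m}\det\Phi'(x,w).$$

Let $c=2^{(n+2)D}$, and let $Z_\theta\subset\Omega$ be the set where $\min\{|w|,|\det\Phi'|\}\le c\theta$. The area formula gives

$$\operatorname{vol}\Phi(Z_\theta)\le\int_{Z_\theta}|\det\Phi'|\le C\theta,$$

with $C$ moderate and independent of $\theta$.

Let $W_\theta$ be the compact set of vectors $\varrho a$ for which some maximizer has $\min\{|w|,|\det\Phi'|\}\le\theta$. Then $\Phi(Z_\theta)$ contains $(s^{m-1}W_\theta)\times\{s^l\}$ for all $s\in[1,2]$. By Fubini's theorem, $\operatorname{vol}W_\theta\le C\theta$. Take $\theta=\varepsilon(2\varrho)^n/(2C)$. With probability at least $1-\varepsilon/2$, both $1/|w|$ and $1/|\det\Phi'|$ are then moderate at every maximizer.

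If $m>l$, the root is $(x,w)$ and $F'=\Phi'$. If $m<l$, the root is $(x,1/w)$, and there $|\det F'|=|w|^{2-n}|\det\Phi'|$. In both cases the norms of $F$ and of the root are moderate. By Cramer's rule, so is the norm of the inverse Jacobian. □

For $x\in\mathcal M$, put $\iota(x)=x$ if $m\ne l$ and $\iota(x)=x/\|x\|$ if $m=l$. This map is injective on $\mathcal M$.

**Theorem 3.1** *Assume (2) and $D\ge3$, and let $0<\varepsilon\le1/2$. The global step uses at most*

$$(D-1)^n\operatorname{poly}\big(S,\log\kappa,\log(1/\varepsilon)\big)$$

*bit operations and $\operatorname{poly}(S,\log\kappa,\log(1/\varepsilon))$ memory. With probability at least $1-\varepsilon$, its output $x\in\mathcal M$ satisfies*

$$\mathcal Ax^m\ge\lambda_{\max}-\varepsilon,\qquad a^{\mathrm T}\iota(x)\ge\max_{x'\in\mathcal M^*}a^{\mathrm T}\iota(x')-\varepsilon. \tag{10}$$

*Proof* Let $m\ne l$. On the shell $1/(2\kappa)\le\|y\|\le2\kappa$, the gradient of $f(p(y))+\varrho a^{\mathrm T}p(y)$ is moderate by (2). Apply Lemmas 3.4 and 3.5 with a sufficiently large $b=\operatorname{poly}(S,\log\kappa,\log(1/\varepsilon))$. With probability at least $1-\varepsilon$, some candidate is within $\varrho^2/2$ of the optimal value of (4). The selected point is then within $\varrho^2$ of it, so

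$$f(x)+\varrho a^{\mathrm T}x\ge f(x')+\varrho a^{\mathrm T}x'-\varrho^2\qquad\text{for all }x'\in\mathcal M^*.$$

Since $f(x)\le f(x')$, the second inequality in (10) follows. The first follows from $m(2n\kappa\varrho+\varrho^2)\le\varepsilon$. The cost is given by Lemma 3.4 and $\delta=D(D-1)^n$.

Now let $m=l$. Then $m\ge4$ and $|\lambda_{\max}|\le\kappa^2$. For $|c|\le\kappa^2$, let $\phi(c)$ be the largest Z-eigenvalue of $\mathcal A-c\mathcal B$. By (2), $\phi(c)$ has the sign of $\lambda_{\max}-c$, and

$$|\phi(c)|\ge|\lambda_{\max}-c|/\kappa .$$

The pair $(\mathcal A-c\mathcal B,I)$ has distinct orders and satisfies (2) with $2\kappa^3+n$ in place of $\kappa$. Using a fresh random tilt, the first case gives $\phi(c)$ to accuracy $2\varepsilon'$ with probability at least $1-\varepsilon'$. The sign is then correct unless $|\lambda_{\max}-c|\le2\kappa\varepsilon'$.

After $j$ bisection steps, $\lambda_{\max}$ is thus known to accuracy $2^{1-j}\kappa^2+2\kappa\varepsilon'$, except with probability $j\varepsilon'$. Polynomial values of $j$ and $\log(1/\varepsilon')$ supply the accuracy that Lemma 3.4 requires for $\mathcal A-\lambda_{\max}\mathcal B$, with failure probability at most $\varepsilon/2$.

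The largest Z-eigenvalue of $\mathcal A-\lambda_{\max}\mathcal B$ is $0$, and its set of maximizers is $\iota(\mathcal M^*)$. Except with probability $\varepsilon/(2\kappa)$, the final call returns a unit vector $u$ with

$$(\mathcal A-\lambda_{\max}\mathcal B)u^m\ge-\frac{\varepsilon}{2\kappa},\qquad a^{\mathrm T}u\ge\max_{x'\in\mathcal M^*}a^{\mathrm T}\iota(x')-\varepsilon .$$

Dividing the first inequality by $\mathcal Bu^m\ge1/\kappa$ gives (10) for $x=p(u)$. □

**Theorem 3.2** *Let $\mathcal A$ and $\mathcal B$ be real symmetric tensors satisfying (2), with $D\ge3$. Let $\{x_k\}$ be generated by Algorithm 2.3, and put $\lambda_k=\mathcal Ax_k^m$.*

(i) *For every $k\ge1$, with probability at least $1-2^{-k}$,*

$$0\le\lambda_{\max}-\lambda_k\le2^{-k}.$$

*Computing $x_k$ takes fewer than $k$ local iterations, together with $(D-1)^n\operatorname{poly}(S,\log\kappa,k)$ bit operations and polynomial memory for the restarts.*

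(ii) *Almost surely, there are $x^*\in\mathcal M^*$ and constants $C,\theta>0$, depending on the data and the run, such that for all $k$*

$$\|x_k-x^*\|\le C2^{-\theta k},\qquad\|g_k\|\le C2^{-k/2}.$$

*In particular, $(\lambda_{\max},x^*)$ is a $\mathcal B$-eigenpair, and $d^{\mathrm T}G(x^*)d\le0$ whenever $d^{\mathrm T}\mathcal B(x^*)^{l-1}=0$.*

*Proof* Let $j$ be the power of two with $j\le k<2j$. Local iterations do not decrease $f$, so $\lambda_k\ge\lambda_j$. Also $4^{-j}<2^{-k}$. Part (i) follows from Theorem 3.1.

By the Borel–Cantelli lemma, which needs no independence, almost surely (10) holds at all but finitely many restarts. The support function of the compact set $\iota(\mathcal M^*)$ is convex, hence differentiable almost everywhere. So, almost surely, $a^{\mathrm T}\iota(x)$ has a unique maximizer $x^*$ on $\mathcal M^*$. Fix a run with both properties, and let $C$ denote constants that may change.

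The function

$$\psi(x)=\lambda_{\max}-\mathcal Ax^m+\max\{0,\ a^{\mathrm T}\iota(x^*)-a^{\mathrm T}\iota(x)\}$$

is nonnegative, continuous and semialgebraic on the compact set $\mathcal M$. It vanishes only at $x^*$. The Łojasiewicz inequality [4, Corollary 2.6.7] gives $\|x-x^*\|\le C\psi(x)^{\theta_1}$ on $\mathcal M$ for some $\theta_1>0$. By (10), $\|x_j-x^*\|\le C4^{-\theta_1j}$ at all late restarts.

For an accepted local step with $j\le i<k$, Step 4 gives $\eta_3\|d_i\|^3\le4^{-j}$. Since $p$ is Lipschitz near $\mathcal M$,

$$\|x_k-x^*\|\le C4^{-\theta_1j}+Cj\,4^{-j/3}.$$

This proves the first estimate in (ii) for any $0<\theta<\min\{\theta_1,1/3\}$.

The function $h=f\circ p$ is smooth away from $0$, is at most $\lambda_{\max}/m$, and has gradient $g(x)$ at $x\in\mathcal M$. For a sufficiently large constant $C$, Taylor's theorem gives

$$\frac{\lambda_{\max}}m\ge h(x_k+g_k/C)\ge\frac{\lambda_k}m+\frac{\|g_k\|^2}{2C}.$$

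This proves the second estimate. Finally, $x^*$ is a global maximizer under a regular constraint, so it satisfies the first- and second-order necessary conditions. □

One global step also suffices for the unmodified SATR. The real $\mathcal B$-eigenvalues are the critical values of a polynomial on a smooth real algebraic set, so there are finitely many. Let $\varepsilon$ be smaller than the gap between $\lambda_{\max}$ and the next one, and start SATR at a point satisfying (10). Its values are nondecreasing, and $\|g_k\|\to0$ by [7, Theorem 3.2]. Hence all its cluster points lie in $\mathcal M^*$.

## 4 A conditional lower bound

The randomized strong exponential time hypothesis, a standard form of the conjecture arising from [18], is the following statement. For every $\beta>0$ there is a width $w$ such that no bounded-error randomized algorithm decides $w$-SAT on $v$ variables in time $O(2^{(1-\beta)v})$. The proof below uses the familiar grouping of Boolean variables into larger domains; compare [28].

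**Theorem 4.1** *Assume this hypothesis, and let $0<\alpha<1$. For every sufficiently large even $m$, no randomized algorithm computes the largest Z-eigenvalue of every rational symmetric tensor of order $m$ to accuracy $\varepsilon$, with probability at least $2/3$, in time $m^{(1-\alpha)n}$ times a polynomial in the input length and $1/\varepsilon$. The polynomial may depend on $m$. The same holds for H-eigenvalues.*

*Proof* Take the width $w$ for $\beta=\alpha/2$. Let $q=2^r$ be the largest power of two with $2wq\le m$, so that $m<4wq$. Given a formula on $v$ variables, split the variables into $n-1=\lceil v/r\rceil$ blocks. Encode each block by a number $y_i\in\{0,\dots,q-1\}$.

By interpolation, each bit is a polynomial of degree less than $q$ in one $y_i$. Each clause therefore gives a polynomial $c(y)$ of degree less than $wq$ that equals $1$ on the assignments violating the clause and $0$ on the others. Define a nonnegative form of degree $m$ by

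$$\Psi(x)=\|x\|^{m-2q}\sum_{i<n}\prod_{j=0}^{q-1}(x_i-jx_n)^2+\sum_c x_n^m\,c(x_1/x_n,\dots,x_{n-1}/x_n)^2,$$

and put $\mathcal Ax^m=-\Psi(x)$. For fixed $m$, this tensor is computable in polynomial time. If the formula is satisfiable, then $\lambda_{\max}=0$.

Suppose that it is unsatisfiable, that $n$ is large, and that $\Psi(x)\le n^{-2qm}$ at some unit vector $x$. For each $i<n$ there is then $j_i\in\{0,\dots,q-1\}$ with $|x_i-j_ix_n|\le n^{-m}$. This forces $|x_n|\ge1/(2q\sqrt n)$. Consequently $|x_i/x_n-j_i|\le2qn^{1/2-m}$.

The assignment $(j_i)$ violates some clause. The polynomial $c$ of that clause involves at most $w$ coordinates and belongs, up to renaming them, to a finite list independent of $n$. Thus $c\ge1/2$ at $(x_i/x_n)_{i<n}$, and

$$\Psi(x)\ge\tfrac14(2q\sqrt n)^{-m}>n^{-2qm}.$$

This contradiction shows that $\lambda_{\max}\le-n^{-2qm}$. The same gap holds for H-eigenvalues, because $\sum_ix_i^m=1$ implies $\|x\|\ge1$.

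Accuracy $\varepsilon=n^{-2qm}/3$ therefore decides satisfiability. Let $m$ be so large that $\log_2(4w)/r\le\alpha/3$. Then

$$m^{(1-\alpha)n}=O\big(2^{(1-\alpha)(1+\alpha/3)v}\big)=O\big(2^{(1-2\alpha/3)v}\big).$$

Including the polynomial factors, the running time would be $O(2^{(1-\alpha/2)v})$, contrary to the choice of $w$. □

## 5 Conclusions

With randomized restarts and an ascent test, the necessary conditions in the main theorem of [7] are replaced by almost sure R-linear convergence to an extreme eigenvector. This holds for every real symmetric pair with $\mathcal B$ positive definite and $D\ge3$. For fixed orders, the cost of accuracy $\varepsilon$ in the eigenvalue is $(D-1)^n$ up to factors polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.

Theorem 4.1 shows, conditionally, that the exponent is optimal as the order grows. It does not determine the best base for a particular order. The polynomial factors in our bounds are large and have not been optimized, and the rate $\theta$ for the eigenvectors is not explicit. We report no numerical experiments and make no claim of practical speed.
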